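\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\core}{core}

\begin{document}

\title{Certified cores of scenario feasible sets \\ and the sample cost of non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scenario program with a non-convex cost calls for a feasibility guarantee on a whole set of decisions. We ask how large such a set can be made with a given number of samples, when the uncertain constraints are convex and otherwise arbitrary. We construct a certified subset of the scenario feasible set that reproduces any prescribed $d$-dimensional projection of it, up to a contraction by $1-\gamma$. To leading order, $\left(\frac{d-1}{2}\ln\frac1\gamma+\ln\frac1\beta\right)/\epsilon$ samples make all its points $\epsilon$-feasible with confidence $1-\beta$. No VC dimension, Lipschitz constant or Slater point of the constraints is involved, and the bound extends to arbitrary discarding of samples. Two sharp laws follow, each with a lower bound valid for all algorithms. Optimizing to accuracy $\eta$ in $\R^n$ costs $\frac{1}{2\epsilon}\ln\frac1\eta$ samples for each non-convex direction of the cost, up to $n-1$ directions. Certifying half the volume of the robust feasible set costs $\frac{n\ln n}{2\epsilon}$ samples.
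\end{abstract}

\section{Introduction}

The scenario approach replaces a chance constraint with finitely many sampled constraints. For a convex program in $n$ variables, a sample of order $n/\epsilon$ makes the optimizer violate a new constraint with probability at most $\epsilon$, whatever the distribution of the uncertainty \cite{cc05,cg08,cal10}.

Grammatico, Zhang, Margellos, Goulart and Lygeros \cite{source} observed that this theory breaks down as soon as the cost is non-convex, even if the constraints remain convex. Every sample can then be a support constraint, and a numerical solver need not reach the global optimizer anyway. They therefore certify a \emph{set}: the convex hull of the solutions of $M$ auxiliary convex scenario programs. The non-convex cost is minimized over this hull. They would like the hull to be large, but their results do not say how much of the scenario feasible set it retains, or how much cost is lost.

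Other approaches leave the same gap or close it under further assumptions. Statistical learning theory certifies the entire scenario feasible set if a VC dimension is finite \cite{atc09}, which convexity does not ensure even in the plane. Margin bounds certify the points that satisfy the sampled constraints with some slack, and depend on Lipschitz constants or norm bounds relative to that slack \cite{la08,lauer}. Probabilistic scaling certifies a dilate of a shape chosen beforehand \cite{mamm}. Bounds based on the observed number of support constraints apply to non-convex programs \cite{cgr18,cal26}, but they concern one decision and give no a priori sample size when that number is unbounded.

This paper asks how much of the scenario feasible set can be certified under convexity alone, and at what price in samples. Its contributions are the following.
\begin{itemize}
\item We define a \emph{core} of the scenario feasible set and bound the probability that any of its points is infeasible (Theorem~\ref{th:main}). The core reproduces a chosen $d$-dimensional projection of the set up to a factor $1-\gamma$. The bound depends on $\gamma$ through $\gamma^{-(d-1)/2}$, and this exponent is optimal.
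\item We determine, to first order, the minimax sample complexity for a cost that is convex except along $q$ directions (Theorem~\ref{th:cost}).
\item We determine, to first order, the sample complexity of certifying half the volume of the robust feasible set (Theorem~\ref{th:volume}).
\item The bound holds simultaneously for all ways of discarding $r$ samples. Hence the optimal value of the chance constrained program itself can be approached (Corollary~\ref{cor:discard}).
\end{itemize}

The proof draws on several known ideas. The random thinning is that of Clarkson and Shor \cite{cs89}. Treating the joint violation of several points as one event appears in \cite{cl13,source}. For a \emph{fixed} convex body, the exponent $(d-1)/2$ is known from coverings by Macbeath regions \cite{afm23} and from volume growth in Funk geometry \cite{fvw23}, and both works involve volumes of polar bodies. Our estimate of this kind uses the logarithmic Laplace transform in the manner of \cite{klartag}. The difficulty here is that the body is random and may be arbitrarily thin, so that no covering can be fixed in advance. We replace the covering by a measure whose density is a mixture of terms, each determined by $O(n)$ samples.

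Section~\ref{sec:background} sets up the problem and Section~\ref{sec:main} states the main results. Section~\ref{sec:discussion} treats discarding and makes comparisons. Section~\ref{sec:mpc} gives an application to Model Predictive Control (MPC), and Section~\ref{sec:conclusion} concludes. The appendices contain the examples behind the lower bounds, the proofs of the upper bounds, and the measurability arguments.

\subsection*{Notation}
We write $[N]:=\{1,\dots,N\}$ and $\bar\epsilon:=-\ln(1-\epsilon)$, so that $\bar\epsilon\sim\epsilon$ as $\epsilon\to0$. Norms are Euclidean. A convex body in $\R^m$ is a compact convex set $D$ with non-empty interior. Its support function is $h_D$, and $D^\circ$ is its polar. In dimension zero, a point has volume one. The letter $C$ without subscript denotes an absolute constant.

\section{Technical background and problem statement}\label{sec:background}

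Let $\delta$ be a random element of $\Delta$ with unknown law $\PP$. We study the Chance Constrained Program
\begin{equation}\label{eq:ccp}
\textup{CCP}(\epsilon):\quad \min_{x\in\mc X}\ J(x)\quad\textup{sub. to: }\ V(x):=\PP\left(\{\delta\mid g(x,\delta)>0\}\right)\le\epsilon .
\end{equation}

\begin{standing}
The set $\mc X\subset\R^n$ is non-empty, compact and convex. The function $g:\R^n\times\Delta\to\R$ is convex in $x$ and measurable in $\delta$. \qed
\end{standing}

\begin{definition}[{\cite[Definition 1]{source}}]
For $\X\subseteq\mc X$, let $V(\X):=\sup_{x\in\X}V(x)$, with $V(\varnothing):=0$. \qed
\end{definition}

The robust feasible set is $\mc X_0:=\{x\in\mc X\mid V(x)=0\}$. Put $C_\delta:=\{x\in\mc X\mid g(x,\delta)\le0\}$. Given independent samples $\delta_1,\dots,\delta_N$ and $I\subseteq[N]$, let
\[
K_I:=\mc X\cap\bigcap_{i\in I}C_{\delta_i}.
\]
Thus $K_{[N]}$ is the scenario feasible set. We do not assume that it has interior points.

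\subsection{Known results}
Let $\Phi(\epsilon,\zeta,N):=\sum_{i=0}^{\zeta-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. Under the usual uniqueness assumptions, the optimizer of a convex scenario program has $V>\epsilon$ with probability at most $\Phi(\epsilon,n,N)$ \cite{cg08}. The convex hull $\X_M$ of $M$ such optimizers, each of Helly's dimension at most $\zeta$, satisfies $V(\X_M)\le\epsilon$ with confidence $1-\beta$ if \cite[Corollary 2]{source}
\begin{equation}\label{eq:old}
N\ge\frac{e}{e-1}\,\frac{\min\{n+1,M\}}{\epsilon}\left(\zeta-1+\ln\frac M\beta\right).
\end{equation}

We seek a subset of $K_{[N]}$ that has a guarantee of this type and is provably close to all of $K_{[N]}$. It suffices to be close in those variables that the cost depends on.

\section{Probabilistic guarantees for the core}\label{sec:main}

\subsection{Main result}
Before sampling, fix $\gamma\in(0,1)$ and a linear map $T:\R^n\to\R^d$ with $d\ge2$.

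\begin{definition}[Core]\label{def:core}
Let $K\subset\R^n$ be non-empty, compact and convex, and let $c$ be the centroid of $TK$ within its affine hull. Let $b_K(z)$ be the volume of $K\cap(2z-K)$ within the affine hull of $K$. Then $\core(K)$ is the set of $z\in K$ such that
\[
Tz\in(1-\gamma)\,TK+\gamma c\qquad\text{and}\qquad b_K(z)=\max\{b_K(z')\mid z'\in K,\ Tz'=Tz\}.
\]
We set $\core(\varnothing):=\varnothing$. \qed
\end{definition}

The second condition selects the most central points of each fiber of $T$. Since $b_K$ is continuous, the maximum is attained, and so
\begin{equation}\label{eq:proj}
T\core(K)=(1-\gamma)\,TK+\gamma c .
\end{equation}
If $T$ is the identity, the core is simply $K$ contracted by $1-\gamma$ about its centroid.

\begin{theorem}\label{th:main}
For all $\epsilon\in(0,1)$, $\tau\in(0,1/3]$ and integers $0\le r\le N$,
\begin{multline}\label{eq:main}
\PP^N\left(V(\core(K_I))>\epsilon\ \text{ for some } I\subseteq[N]\text{ with }|I|\ge N-r\right)\\
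\le\ \gamma^{-(d-1)/2}\left(\frac5\tau\right)^{7n}(1-\tau)^{-r}\,\Phi\left((1-\tau)^2\epsilon,\,r+1,\,N\right).
\end{multline}
\end{theorem}

\begin{corollary}\label{cor:size}
Let $\beta\in(0,1)$ and $L:=\frac{d-1}2\ln\frac1\gamma+\ln\frac1\beta$. Then $V(\core(K_{[N]}))\le\epsilon$ with probability at least $1-\beta$ if
\begin{equation}\label{eq:size}
N\ge\frac{9\,(L+19n)}{4\epsilon},\qquad\text{or if}\qquad \epsilon\le\frac12\ \text{ and }\ N\ge\frac{L+17n\ln(40+5L/n)}{\bar\epsilon}.
\end{equation}
\end{corollary}

For fixed $\gamma$, the first bound has the same order as the sample size for one convex optimizer. The second has leading constant one when $L/n\to\infty$. The guarantee covers every point of the core, so it applies to the output of any local solver, also in the presence of further non-convex deterministic constraints.

\begin{remark}[Computation]\label{rem:inexact}
If $T$ is the identity, minimizing $J$ over the core means minimizing $J((1-\gamma)v+\gamma c)$ over $v\in K_{[N]}$. The constraints are those of the original scenario program.

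Exact centers are not needed. Suppose $c$ is the centroid of a subset of $TK$ that has a fraction at least $\theta$ of its volume, and $b_K$ is maximized only up to a factor $\theta'\le1$. Then \eqref{eq:main} holds for all such choices at once, with an extra factor $1/(\theta\theta')$; see the proof of Lemma~\ref{lem:local}. For example, let $c$ be the midpoint of two independent uniform points of $Q:=TK$, and let $j:=\dim Q$. Its density is $2^jb_Q(c)/(\vol Q)^2$, and it is the centroid of $Q\cap(2c-Q)$. Hence $\theta=2^{-d}\beta'$ is admissible with probability at least $1-\beta'$. \qed
\end{remark}

\subsection{The sample cost of a non-convex direction}
Let $\mc X$ be the unit ball, let $n\ge2$ and $q\in[n]$, and consider the costs
\begin{equation}\label{eq:cost}
J(x)=J_0(x)+F(Ux),\qquad U\in\R^{q\times n},
\end{equation}
where $J_0$ is convex and both summands are $1$-Lipschitz on $\mc X$. The case $q=n$ includes every $1$-Lipschitz cost.

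An \emph{algorithm} may be randomized, and may use the samples and all problem data except $\PP$. Let $N^\star$ be the least $N$ for which some algorithm does the following on every problem with a cost \eqref{eq:cost} and $\mc X_0\ne\varnothing$. With probability at least $1-\beta$, it returns $\hat x\in\mc X$ such that
\begin{equation}\label{eq:goal}
V(\hat x)\le\epsilon\qquad\text{and}\qquad J(\hat x)\le\min_{\mc X_0}J+\eta .
\end{equation}

\begin{theorem}\label{th:cost}
Let $\epsilon\le1/2$, $\beta\le1/4$ and $\eta\le1/16$ be positive. Put $\bar q:=\min\{q,n-1\}$ and $\Lambda:=\frac{\bar q}2\ln\frac1\eta+\ln\frac1\beta$. Then
\[
\Lambda-2\bar q-2\ \le\ \bar\epsilon\,N^\star\ \le\ \Lambda+Cn\ln\left(2+\frac\Lambda n\right).
\]
The lower bound holds even if $J$ is quadratic with $\bar q$ negative eigenvalues, $g$ is $1$-Lipschitz in $x$, and a ball of radius $1/4$ inside $\mc X_0$ is known.
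\end{theorem}

Thus $N^\star\sim\Lambda/\bar\epsilon$ as $\Lambda/n\to\infty$, uniformly in all the parameters. For a convex cost, \eqref{eq:goal} can be met with $\eta=0$. Theorem~\ref{th:cost} shows that one negative eigenvalue makes this impossible for every algorithm and every sample size. The unbounded Helly's dimension found in \cite[Appendix A]{source} therefore reflects a real statistical obstruction. The lower bound also shows that the exponent $(d-1)/2$ in \eqref{eq:main} cannot be reduced for $d\le n$.

\subsection{The sample cost of volume}
Again let $\mc X$ be the unit ball. Let $N_{\vol}$ be the least $N$ for which some algorithm does the following on every problem. With probability at least $3/4$, it returns a measurable set $\X\subseteq\mc X$, convex or not, with $V(\X)\le\epsilon$ and $\vol\X\ge\frac12\vol\mc X_0$.

\begin{theorem}\label{th:volume}
For $n\ge12$ and $\epsilon\in(0,1/2]$,
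\[
\tfrac12\,n\ln n-3n\ \le\ \bar\epsilon\,N_{\vol}\ \le\ \tfrac12\,n\ln n+Cn\ln\ln n .
\]
\end{theorem}

So $O(n/\epsilon)$ samples certify a copy of the scenario feasible set at $99\%$ scale, but half of the volume requires an additional logarithmic factor.

\section{Discussion and comparisons}\label{sec:discussion}

\subsection{Sampling and discarding}
The benchmark in \eqref{eq:goal} is the robust optimum. In the convex case, discarding samples brings the cost close to the chance constrained optimum \cite{cg11,cal10}. Theorem~\ref{th:main} gives the non-convex counterpart. Let $\X^r:=\bigcup_{|I|\ge N-r}\core(K_I)$.

\begin{corollary}\label{cor:discard}
Let $\sigma\in(0,1)$, let $L$ be as in Corollary~\ref{cor:size}, and fix $x^\circ\in\mc X$ with $V(x^\circ)\le(1-\sigma)\epsilon$. Suppose that
\[
N\ge\frac{12}{\sigma^2\epsilon}\left(L+7n\ln\frac{320}{\sigma^2}+1\right),\qquad r=\lfloor(1-\sigma/2)\epsilon N\rfloor .
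\]
Then, with probability at least $1-\beta$, we have $V(\X^r)\le\epsilon$, and $\X^r$ contains a point $z$ with $Tz\in(1-\gamma)Tx^\circ+\gamma T\mc X$.
\end{corollary}

For instance, let $T$ be the identity, let $J$ be $1$-Lipschitz, and let $x^\circ$ solve $\textup{CCP}((1-\sigma)\epsilon)$. The minimizer of $J$ over $\X^r$ is then feasible for $\textup{CCP}(\epsilon)$, and its cost is at most $J(x^\circ)+\gamma\operatorname{diam}\mc X$. As in the convex case, finding the best $I$ is a combinatorial problem, but feasibility holds for any choice of $I$.

\subsection{Comparison with the convex hull construction}
The hull of $M$ points of a ball has at most a fraction $M2^{-n}$ of its volume \cite{elekes}. To retain half the volume, the construction of \cite{source} may therefore need $M\ge2^{n-1}$ convex programs, and \eqref{eq:old} then asks for at least order $n^2/\epsilon$ samples. The core needs one center and the optimal order $n\ln n/\epsilon$. On the other hand, our numerical constants are not optimized, and \eqref{eq:old} can be smaller when a small $M$ is acceptable.

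\subsection{Comparison with margins and grids}
If $g$ is $L_g$-Lipschitz in $x$, the points that satisfy the sampled constraints with slack $\kappa$ are certified by a sample whose leading term is of order $\frac n\epsilon\ln(L_g\operatorname{diam}\mc X/\kappa)$ \cite{la08}. To keep most of $K_{[N]}$, the slack must be small compared with the thickness of $K_{[N]}$, which is unknown and may be zero. Theorem~\ref{th:main} has no such condition number. It is invariant under affine changes of variables and depends on $g$ only through the sets $C_\delta$. The bounds of \cite{lauer} can be dimension-free, and are preferable when their structural and norm assumptions hold with a large margin.

If only one decision is wanted, there is an elementary alternative. One splits $U\mc X$ into $O(1/\eta)^q$ convex cells, solves a convex program in each, and takes a union bound as in \cite{esl15} or \cite[Lemma 1]{source}. This gives the leading term $q\ln(1/\eta)$, twice the optimal one for $q<n$, and certifies only finitely many points. For quadratic $F$, a number of order $\eta^{-q/2}$ of convex subproblems is known to suffice for approximate optimization \cite{vavasis}. Theorem~\ref{th:cost} shows that this count is statistically unavoidable, and that an arbitrary Lipschitz $F$ needs no more samples to first order.

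\section{Randomized MPC of control-affine systems}\label{sec:mpc}
Consider the system $\xi^+=f_0(\xi,v)+f_1(\xi,v)u$, with an input $u$ in a compact convex set $\mc U\subset\R^m$, $m\ge2$, and a closed convex state constraint set $\Xi$. As noted in \cite[Section V]{source}, the finite-horizon cost is non-convex, while the first-stage constraint is convex in the first input. For a given state $\xi$, let $K$ be the set of $u\in\mc U$ that keep $\xi^+$ in $\Xi$ for $N$ fresh samples of $v$. Let $V$ be the first-stage violation probability, and let $T$ be the identity.

\begin{corollary}\label{cor:mpc}
For every state $\xi$,
\[
\E\left[V(\core(K))\right]\le\frac9{4N}\left(\frac{m-1}2\ln\frac1\gamma+19m+1\right).
\]
\end{corollary}

Suppose that the first input is chosen in $\core(K)$ by any solver, and that the program remains feasible. Conditioning on the current state shows that the same number bounds the probability of a closed-loop violation at each step.

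\section{Conclusion}\label{sec:conclusion}
Convexity of the constraints is enough to certify all of the scenario feasible set except a thin boundary layer. The number of samples this takes is now known to first order, as are the sample costs of non-convex directions and of volume. We have not determined the second-order terms in Theorems~\ref{th:cost} and~\ref{th:volume}. Our cost guarantees also do not cover non-convex deterministic constraints, whose feasible set may miss the core.

\appendices

\section{Examples for the lower bounds}\label{app:lower}
In both examples, $\delta$ is a subset of $[M]$, which can be encoded as an integer, and $g(x,\delta)$ is the distance from $x$ to the set $C_\delta$ given below. We fix $\epsilon'\in(\epsilon,1)$, put $p:=(1-\epsilon')^N$, and let $\epsilon'\downarrow\epsilon$ at the end. An index is \emph{unseen} if it lies in none of the $N$ samples.

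\subsection*{Lower bound in Theorem \ref{th:cost}}
Write $x=(u,t,x')\in\R^{\bar q}\times\R\times\R^{n-\bar q-1}$ and let $J(x):=t-\|u\|^2/2$, which has the form \eqref{eq:cost}. Choose a maximal family $u_1,\dots,u_M$ in the ball of radius $3/4$ of $\R^{\bar q}$ with mutual distances greater than $2\sqrt{2\eta}$. Comparing volumes gives $M\ge(9/(128\eta))^{\bar q/2}>1$. Hence $M-1\ge M/2\ge\frac12(15\eta)^{-\bar q/2}$.

Let $v_i:=(u_i,\|u_i\|^2/2,0)$, and let $D$ be the ball of radius $1/4$ about $(0,3/4,0)$. These sets and points lie in $\mc X$, with $J(v_i)=0$ and $J\ge15/32>\eta$ on $D$. Define
\[
C_\delta:=\conv\left(D\cup\{v_i\mid i\notin\delta\}\right).
\]
Draw a hidden index $i^\star$ uniformly from $[M]$. Given $i^\star$, the random set $\delta$ never contains $i^\star$, and contains each other index independently with probability $\epsilon'$.

For a convex combination $x=\sum_a\lambda_ax_a$, with $u(\cdot)$ denoting the first component,
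\[
J(x)=\sum_a\lambda_a\left(J(x_a)+\tfrac12\|u(x_a)-u(x)\|^2\right).
\]
Hence $\min_{\mc X_0}J=J(v_{i^\star})=0$. Moreover, if $x\in C_\delta$ and $J(x)\le\eta$, then $\|u_i-u(x)\|\le\sqrt{2\eta}$ for some $i\notin\delta$. For a given $x$, at most one index is this close. So a point $x$ with $J(x)\le\eta$ has $V(x)\ge\epsilon'$ unless that index exists and equals $i^\star$. An algorithm that achieves \eqref{eq:goal} therefore identifies $i^\star$.

Given the samples, $i^\star$ is uniform on the unseen indices. Each of the $M-1$ other indices is unseen independently with probability $p$. The probability of failure, averaged over $i^\star$, is thus at least $\frac12(1-e^{-(M-1)p})$. If this is at most $\beta\le1/4$, then $(M-1)p\le-\ln(1-2\beta)\le3\beta$. It follows that
\[
\bar\epsilon N\ge\frac{\bar q}2\ln\frac1{15\eta}+\ln\frac1{6\beta}\ge\Lambda-2\bar q-2 .\tag*{$\blacksquare$}
\]

\subsection*{Lower bound in Theorem \ref{th:volume}}
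Normalize $\vol\mc X=1$ and let $h:=6/n$. Choose a maximal $\sqrt h$-separated family of unit vectors $v_1,\dots,v_M$. Then $M\le(3/\sqrt h)^n$. The caps $H_i:=\{x\in\mc X\mid\langle x,v_i\rangle>1-h\}$ cover the shell $\|x\|\ge1-h/2$, because $(1-h/2)^2>1-h$. The rest of the ball has volume at most $e^{-3}<1/20$. Each cap lies in a ball of radius $\sqrt{2h}$, so it has volume at most $(2h)^{n/2}$.

Let $C_\delta:=\mc X\setminus\bigcup_{i\in\delta}H_i$. Declare each index \emph{active} independently with probability $a:=(3\sqrt2)^{-n}/8$. Given these choices, $\delta$ contains each active index independently with probability $\epsilon'$, and no other index. The active caps have expected total volume at most $aM(2h)^{n/2}\le1/8$. By Markov's inequality, $\vol\mc X_0\ge1/2$ with probability at least $3/4$.

Take an algorithm as in the definition of $N_{\vol}$. With probability at least $1/2$, its output has volume at least $1/4$ and meets no active cap. Such an output has volume at least $1/5$ in the shell, so it meets at least $R:=\frac15(2h)^{-n/2}$ caps.

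Given the samples, the indices are still active independently. Each is active with probability either $1$ or $ap/(ap+1-a)\ge ap$. Hence $1/2\le e^{-apR}$, which gives $p\le28\,(216/n)^{n/2}$. Therefore $\bar\epsilon N\ge\frac n2\ln\frac n{216}-\ln28\ge\frac n2\ln n-3n$. \hfill$\blacksquare$

\section{Proofs}\label{app:proofs}
To prove Theorem~\ref{th:main}, we attach to each compact convex set $K$ a measure $\mu_K$ on the segments it contains. Its total mass is at most of order $\gamma^{-(d-1)/2}$ (Lemma~\ref{lem:mass}). An infeasible point of the core forces a definite mass of segments that are almost as infeasible (Lemma~\ref{lem:local}). This mass is still visible in a random subsample (Lemma~\ref{lem:witness}), and the remaining samples are unlikely to leave it intact.

\subsection*{Facts from convex geometry}
Besides the theorems of Helly and Brunn--Minkowski, we use the following results. Here $D\subset\R^m$ is a convex body.
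\begin{enumerate}
\item[(F1)] Blaschke--Santal\'o inequality \cite{schneider}. There is an interior point $o$, which is the center if $D$ is symmetric, such that $\vol D\,\vol(D-o)^\circ\le\pi^m/\Gamma(m/2+1)^2\le(2\pi)^m/m!$.
\item[(F2)] Bourgain--Milman inequality, with Kuperberg's constant \cite{kuperberg}. If $D=-D$, then $\vol D\,\vol D^\circ\ge\pi^m/m!$.
\item[(F3)] Rogers--Shephard inequalities \cite{schneider,rs58}. We have $2^m\vol D\le\vol(D-D)\le4^m\vol D$. If $0\in D$, then $\vol\conv(D\cup-D)\le2^m\vol D$.
\item[(F4)] Steinitz's theorem \cite{dgk}. A finite set that positively spans $\R^m$ contains at most $2m$ vectors that already do so.
\end{enumerate}

For $x\in D$, let $B_D(x):=(D-x)\cap(x-D)$. This is the Macbeath region at $x$, translated to the origin, and its volume is $b_D(x)$. Let $G_x(y):=h_D(y)-\langle y,x\rangle\ge0$, where the body is clear from the context. For interior points $x$, define
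\begin{gather*}
\varphi_D(x):=\int_{\R^m}e^{-G_x(y)}\,dy,\qquad \alpha_D:=\int_{\R^m}e^{-h_D(y)-h_D(-y)}\,dy,\\
\psi_D(x):=\int_D\int_{\R^m}e^{-G_x(y)-\gamma G_u(y)}\,dy\,du .
\end{gather*}
All three equal one if $m=0$.

\begin{lemma}\label{lem:polar}
We have $(\pi/2)^m\le\varphi_D(x)\vol B_D(x)\le(2\pi)^m$ and $(\pi/4)^m\le\alpha_D\vol D\le\pi^m$.
\end{lemma}
\begin{proof}
Integration over level sets gives $\varphi_D(x)=m!\vol(D-x)^\circ$ and $\alpha_D=m!\vol(D-D)^\circ$. The polar of $B_D(x)$ is the convex hull of $(D-x)^\circ$ and its negative. By (F3), its volume lies between $\vol(D-x)^\circ$ and $2^m\vol(D-x)^\circ$. Now apply (F1) and (F2) to the symmetric bodies $B_D(x)$ and $D-D$, and use (F3) for $\vol(D-D)$.
\end{proof}

\begin{lemma}\label{lem:growth}
If $m\ge2$, then $\int_D\psi_D\le3m\,(2\pi e)^m\gamma^{-(m-1)/2}\vol D$. If $m\le1$, then $\int_D\psi_D\le(2\pi e)^m\gamma^{-1/2}\vol D$.
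\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Let $Z(y):=\int_De^{-G_x(y)}dx$, so that $\int_D\psi_D=\int Z(y)Z(\gamma y)\,dy$. Define the measure
\[
\nu(dy):=\frac{Z(y)^2\,dy}{(2\pi e)^m\vol D}.
\]

Let $\bar x(y)$ and $\Sigma(y)$ be the mean and covariance of the density $e^{-G_x(y)}/Z(y)$ on $D$. This density is at most $1/Z(y)$, so its entropy is at least $\ln Z(y)$. The Gaussian maximizes entropy for a given covariance, and hence $Z(y)^2\le(2\pi e)^m\det\Sigma(y)$. The map $\bar x:\R^m\to D$ is the gradient of the strictly convex function $\ln\int_De^{\langle y,x\rangle}dx$. It is therefore injective, and its Jacobian matrix is $\Sigma$. Changing variables gives
\begin{equation}\label{eq:nu}
\nu(E)\le\vol\bar x(E)/\vol D\le1\qquad\text{for every Borel set }E .
\end{equation}
For $m=1$, the claim follows from \eqref{eq:nu} and the Cauchy--Schwarz inequality.

Let $m\ge2$. Contracting $D$ by $1/\lambda$ about a maximizer of $\langle y,\cdot\rangle$ shows that $Z(\lambda y)\ge\lambda^{-m}Z(y)$ for $\lambda\ge1$. Differentiating the logarithm at $\lambda=1$ gives $G_{\bar x(y)}(y)\le m$.

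Take $o$ from (F1) and let $t>m$. Every $x\in(1-m/t)D+(m/t)o$ satisfies $G_x\ge(m/t)G_o$. So if $G_o(y)>t$, then $\bar x(y)$ lies outside this homothet. By \eqref{eq:nu}, $\nu(G_o>t)\le1-(1-m/t)^m\le m^2/t$. The final bound is trivial for $t\le m$. Next, $\{G_o\le t\}=t(D-o)^\circ$ and $Z\le\vol D$. With (F1), we obtain for all $t>0$
\begin{equation}\label{eq:tails}
\nu(G_o>t)\le\frac{m^2}t,\qquad \nu(G_o\le t)\le\frac{(t/e)^m}{m!}.
\end{equation}

For $i\in\mathbb Z$, let $\nu_i:=\nu(2^i<G_o\le2^{i+1})$. Apply the Cauchy--Schwarz inequality on each set $\{2^i<\gamma G_o\le2^{i+1}\}$, and use the first bound in \eqref{eq:tails}:
\[
\frac{\int Z(y)Z(\gamma y)\,dy}{(2\pi e)^m\vol D}\le\sum_i\left(m^2\gamma2^{-i}\right)^{1/2}\left(\gamma^{-m}\nu_i\right)^{1/2}=m\,\gamma^{-(m-1)/2}\sum_i2^{-i/2}\nu_i^{1/2}.
\]
The terms with $i\ge0$ sum to at most $\sqrt2$, because $\sum_i\nu_i\le1$. For $i\le-1$, the second bound in \eqref{eq:tails} gives $\nu_i\le\frac12(2^{i+1}/e)^2$, so these terms sum to at most $(2+\sqrt2)/e$. The total is less than $3$.
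\end{proof}

\subsection*{A measure on segments}
Let $K\subseteq\mc X$ be non-empty, compact and convex, with affine hull $A$ of dimension $k$. Choose affine coordinates $x=(s,t)\in\R^j\times\R^l$ on $A$ such that $Tx$ is an injective affine function of $s$ alone. Then $j+l=k$ and $j\le d$. In these coordinates $K$ is a convex body. Let $Q\subset\R^j$ be its projection, and let $K_s\subset\R^l$ be its fiber over $s$. On the pairs $(x,w)$ with $x\in\operatorname{int}K$ and $w\in B_K(x)$, define
\begin{equation}\label{eq:mu}
d\mu_K(x,w):=\varphi_K(x)\,\alpha_{K_s}\,\alpha_Q\,\psi_Q(s)\,dx\,dw .
\end{equation}
The Jacobians of a change of such coordinates cancel, so $\mu_K$ does not depend on the choice. A pair represents the segment with endpoints $x\pm w\in K$. We say that $\delta$ \emph{cuts} the pair if an endpoint lies outside $C_\delta$, and we let $V(x,w)$ be the probability of this event.

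\begin{lemma}\label{lem:mass}
The total mass of $\mu_K$ is at most $\overline\mu:=3n\cdot338^n\,\gamma^{-(d-1)/2}$.
\end{lemma}
\begin{proof}
Integrate in the order $w,t,s$. By Lemma~\ref{lem:polar}, the mass is at most $(2\pi)^k\pi^l\pi^j\int_Q\psi_Q/\vol Q$. Now apply Lemma~\ref{lem:growth}, using $d\ge\max\{j,2\}$ and $4\pi^3e<338$.
\end{proof}

\begin{lemma}\label{lem:local}
If $\tau\in(0,1/3]$ and $V(\core(K))>\epsilon$, then
\[
\mu_K\left(\{(x,w)\mid V(x,w)>(1-\tau)\epsilon\}\right)\ge\underline\mu:=\tfrac12(\tau/20)^n .
\]
\end{lemma}
\begin{proof}
Take $z=(s_0,t_0)\in\core(K)$ with $V(z)>\epsilon$. If $k=0$, then $\mu_K$ is the unit mass at $(z,0)$ and the claim is clear. Assume $k\ge1$. The point $s_0$ is interior to $Q$. Put $B:=B_K(z)$ and $B':=B_Q(s_0)$.

\emph{Step 1: the volume of $B$.} The substitution $(t,w_t)\mapsto(t+w_t,t-w_t)$ gives
\[
\int_{K_{s_0}}\vol B_K(s_0,t)\,dt=2^{-l}\int_{B'}\vol K_{s_0+w_s}\,\vol K_{s_0-w_s}\,dw_s .
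\]
For $w_s\in B'/2$, convexity shows that both fibers contain a translate of $K_{s_0}/2$. Since $z$ maximizes $\vol B_K$ on its fiber,
\begin{equation}\label{eq:fiber}
\vol B\ge2^{-j}8^{-l}\vol B'\,\vol K_{s_0}>0 .
\end{equation}

\emph{Step 2: the density near $z$.} Let $\rho:=\tau/(1+\tau)\le1/4$. For $a,a'\in B$, consider the pair
\begin{equation}\label{eq:pair}
x=(s,t):=z+\rho a,\qquad w:=(1-\rho)a' .
\end{equation}
Both endpoints lie in $z+B\subseteq K$, and $x$ is interior. We bound the factors of \eqref{eq:mu} using Lemma~\ref{lem:polar}.

Since $z-a\in K$, we have $G_x\le(1+\rho)G_z$ for the body $K$. By homogeneity in $y$,
\[
\varphi_K(x)\ge(1+\rho)^{-k}\varphi_K(z)\ge\left(\frac\pi{2(1+\rho)}\right)^k\frac1{\vol B}.
\]
The point $z$ is the convex combination of $x$ and $z-a$ with weight $1/(1+\rho)$ on $x$. Hence $K_{s_0}$ contains a translate of $K_s/(1+\rho)$, and
\[
\alpha_{K_s}\ge\left(\frac\pi{4(1+\rho)}\right)^l\frac1{\vol K_{s_0}}.
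\]
For the body $Q$, we have in the same way $G_s\le(1+\rho)G_{s_0}$. Also $\gamma G_c\le G_{s_0}$, because $s_0\in(1-\gamma)Q+\gamma c$. As $G_u$ is affine in $u$ and $c$ is the centroid of $Q$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\psi_Q(s)\ge\vol Q\int e^{-G_s(y)-\gamma G_c(y)}dy\ge\frac{\vol Q\ \varphi_Q(s_0)}{(2+\rho)^j}.
\end{equation}
Therefore
\[
\alpha_Q\psi_Q(s)\ge\left(\frac{\pi^2}{8(2+\rho)}\right)^j\frac1{\vol B'}.
\]
Multiply the three estimates, and use \eqref{eq:fiber} and $\rho\le1/4$. The density \eqref{eq:mu} at the pairs \eqref{eq:pair} is then at least
\[
\left(\frac{2\pi}5\right)^k\left(\frac\pi{40}\right)^l\left(\frac{\pi^2}{36}\right)^j\frac1{(\vol B)^2}\ge\left(\frac{\pi^2}{100}\right)^k\frac1{(\vol B)^2}.
\]
These pairs fill a set of volume $(\rho(1-\rho))^k(\vol B)^2$, and $\rho(1-\rho)\ge9\tau/16$. Since $9\pi^2/1600>1/20$, any half of this set has $\mu_K$-measure at least $\underline\mu$.

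\emph{Step 3: half of these pairs are often cut.} Let $a,a'$ be independent and uniform in $B$. Fix $\delta$ with $z\notin C_\delta$. There is a non-zero linear form $\ell$ with $\ell(x'-z)<0$ for all $x'\in C_\delta\cap A$. If $\delta$ does not cut the pair \eqref{eq:pair}, then $\rho\,\ell(a)+(1-\rho)|\ell(a')|<0$. Equivalently,
\[
\ell(a)<0\qquad\text{and}\qquad|\ell(a')|<\tau|\ell(a)| .
\]

The variable $\ell(a)$ has an even log-concave density. So $|\ell(a)|$ has a non-increasing log-concave density $f$ on $[0,\infty)$. Its survival function is log-concave with slope $-f(0)$ at zero, and is therefore at most $e^{-f(0)t}$. Thus $f(0)\,\E|\ell(a)|\le1$. The displayed event consequently has probability at most $\frac12f(0)\,\tau\,\E|\ell(a)|\le\tau/2$.

Integrate over $\delta$ and apply Markov's inequality. For at least half of the pairs, the set of $\delta$ that exclude $z$ without cutting the pair has probability at most $\tau V(z)$. These pairs satisfy $V(x,w)\ge(1-\tau)V(z)>(1-\tau)\epsilon$, and Step 2 completes the proof.

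In the setting of Remark~\ref{rem:inexact}, \eqref{eq:fiber} acquires the factor $\theta'$. Restricting $u$ to the subset with centroid $c$, \eqref{eq:jensen} acquires the factor $\theta$. Nothing else changes.
\end{proof}

The next lemma collects two facts of Helly type; for the first, compare \cite{katchalski}.

\begin{lemma}\label{lem:witness}
Let $K_I\ne\varnothing$ have affine hull $A$ of dimension $k$.
\begin{enumerate}
\item[(i)] There is $W\subseteq I$ with $|W|\le2(n-k)$ and $K_W\subseteq A$.
\item[(ii)] Let $E$ be an affine subspace of dimension $m$ that meets $K_I$, and let $\ell$ be a linear form. There is $W\subseteq I$ with $|W|\le m$ and $\max_{K_W\cap E}\ell=\max_{K_I\cap E}\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $m:=n-k\ge1$. Place the origin in the relative interior of $K_I$. Consider the convex cones generated by $\mc X$ and by the sets $C_{\delta_i}$, $i\in I$. Each contains the subspace $A$, and their intersection is $A$. So their images in $\R^n/A\cong\R^m$ meet only at zero. It suffices to find at most $2m$ images that meet only at zero.

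Suppose instead that every subfamily of at most $2m$ images has a common non-zero vector, and select one for each subfamily. Replace each image by the cone generated by the selected vectors that it contains. These polyhedral cones still meet only at zero, so the normals of their defining half-spaces positively span $\R^m$. By (F4), at most $2m$ of the normals do so. The corresponding cones meet only at zero, which contradicts the selection.

(ii) Within $E$, the convex sets $\mc X$, $C_{\delta_i}$ $(i\in I)$ and $\{\ell>\max_{K_I\cap E}\ell\}$ have no common point. By Helly's theorem, at most $m+1$ of them have no common point. The last set must be among these, since $K_I\cap E\ne\varnothing$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}
Independently of the samples, let $S\subseteq[N]$ contain each index independently with probability $\tau$. Put $\epsilon_1:=(1-\tau)\epsilon$ and
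\[
Y:=\mu_{K_S}\left(\{(x,w)\mid V(x,w)>\epsilon_1,\text{ and at most $r$ samples $\delta_i$, $i\notin S$, cut }(x,w)\}\right),
\]
with $Y:=0$ if $K_S=\varnothing$.

\emph{Upper estimate.} Condition on $S$ and on the samples indexed by $S$. The measure $\mu_{K_S}$ is then fixed, and each other sample cuts a given pair independently with probability $V(x,w)$. By Lemma~\ref{lem:mass} and Tonelli's theorem, the conditional mean of $Y$ is at most $\overline\mu\,\Phi(\epsilon_1,r+1,N-|S|)$. A thinned binomial variable is binomial, so averaging over $S$ gives
\begin{equation}\label{eq:up}
\E Y\le\overline\mu\ \Phi\left((1-\tau)^2\epsilon,r+1,N\right).
\end{equation}

\emph{Lower estimate.} Fix samples for which some $I$ with $|I|\ge N-r$ has $V(\core(K))>\epsilon$, where $K:=K_I$. Let $\mc E$ be the set of pairs in Lemma~\ref{lem:local}. No sample indexed by $I$ cuts a pair of $\mc E$, so at most $r$ samples cut it.

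Expand the four factors in \eqref{eq:mu}. This expresses $\mu_K(\mc E)$ as an integral over $(x,w)\in\mc E$, $u\in Q$ and dual variables $y_1,\dots,y_4$. The integrand depends on $K$ only through the six numbers
\begin{equation}\label{eq:six}
h_K(y_1),\qquad h_{K_s}(\pm y_2),\qquad h_Q(\pm y_3),\qquad h_Q(y_4).
\end{equation}

Fix all the integration variables. Apply Lemma~\ref{lem:witness}(i) once. Apply Lemma~\ref{lem:witness}(ii) four times with $E=A$, and twice with $E$ the fiber of $A$ over $s$. The union of the resulting index sets is a set $W\subseteq I$ with
\[
|W|\le2(n-k)+4k+2l\le6n .
\]
Whenever $W\subseteq S\subseteq I$, the set $K_S$ contains $K$, has the same affine hull, and gives the same six numbers \eqref{eq:six}. The chosen variables then belong to the domain of the corresponding integral for $Y$, and the integrand has the same value there.

The event $W\subseteq S\subseteq I$ has probability $\tau^{|W|}(1-\tau)^{N-|I|}\ge\tau^{6n}(1-\tau)^r$. Interchanging the finite sum over $S$ with the integral, we obtain
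\begin{equation}\label{eq:low}
\E[Y\mid\delta_1,\dots,\delta_N]\ge\tau^{6n}(1-\tau)^r\mu_K(\mc E)\ge\tau^{6n}(1-\tau)^r\,\underline\mu .
\end{equation}

Thus \eqref{eq:low} holds throughout the event in \eqref{eq:main}. Markov's inequality and \eqref{eq:up} give the result, because
\[
\frac{\overline\mu}{\tau^{6n}\,\underline\mu}=\frac{6n\cdot6760^n}{\tau^{7n}}\,\gamma^{-(d-1)/2}\le\left(\frac5\tau\right)^{7n}\gamma^{-(d-1)/2}.\tag*{$\blacksquare$}
\]

\subsection*{Proof of Corollary \ref{cor:size}}
Put $\lambda(t):=-\ln(1-t)$. For $r=0$, the right-hand side of \eqref{eq:main} is at most $\beta$ if
\[
N\lambda((1-\tau)^2\epsilon)\ge L+7n\ln(5/\tau).
\]
The choice $\tau=1/3$ gives the first bound, since $\lambda(t)\ge t$ and $7\ln15<19$.

For $\epsilon\le1/2$, we have $\lambda'\le2$ on $[0,\epsilon]$, and hence $\lambda((1-\tau)^2\epsilon)\ge\bar\epsilon-4\tau\epsilon\ge(1-4\tau)\bar\epsilon$. Take $\tau:=n/(L+8n)\le1/8$. Then $(1-4\tau)^{-1}\le1+8\tau\le2$, so it suffices that $\bar\epsilon N\ge L+8n+14n\ln(40+5L/n)$. The second bound implies this, since $3\ln40>8$. \hfill$\blacksquare$

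\subsection*{Upper bound in Theorem \ref{th:cost}}
Let $\gamma:=\eta/4$, and let $x^\circ$ minimize $J$ over $\mc X_0$. Almost surely, $x^\circ$ satisfies all the sampled constraints.

Suppose $q\le n-1$. Work in $\R^{n+1}$ with the admissible set $\{(x,t)\mid x\in\mc X,\ J_0(x)\le t\le\max_{\mc X}J_0\}$, the same uncertain constraint on $x$, and $T(x,t):=(Ux,t)$. Thus $d=q+1$. Return the $x$-component of a point of $\core(K_{[N]})$ that minimizes $t+F(Ux)$. This function is an upper bound on $J(x)$, and depends only on $T(x,t)$.

Write the centroid as $c=T(x',t')$ with $(x',t')\in K_{[N]}$. By \eqref{eq:proj}, the minimum is attained and is at most
\[
(1-\gamma)J_0(x^\circ)+\gamma t'+F\left(U((1-\gamma)x^\circ+\gamma x')\right)\le J(x^\circ)+4\gamma .
\]

If $q=n$, take $T$ to be the identity on $\R^n$ and minimize $J$ over the core. The core contains $(1-\gamma)x^\circ+\gamma c$, whose cost is at most $J(x^\circ)+4\gamma$.

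In both cases $d-1=\bar q$ and $L\le\Lambda+n$. The second bound in \eqref{eq:size}, applied in dimension at most $n+1$, completes the proof. \hfill$\blacksquare$

\subsection*{Upper bound in Theorem \ref{th:volume}}
Almost surely, the closed set $K_{[N]}$ contains a fixed countable dense subset of $\mc X_0$, and hence all of $\mc X_0$. Take $T$ to be the identity and $\gamma:=1/(2n)$. The core has volume $(1-\gamma)^n\vol K_{[N]}\ge\frac12\vol\mc X_0$. Apply the second bound in \eqref{eq:size} with $L=\frac{n-1}2\ln(2n)+\ln4$. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:discard}}
Take $\tau:=\sigma^2/64$. Chernoff's bound gives
\[
\Phi((1-\tau)^2\epsilon,r+1,N)\le\exp\left(-\tfrac12(\sigma/2-2\tau)^2\epsilon N\right)\le\exp\left(-\tfrac12\left(\tfrac{15}{32}\right)^2\sigma^2\epsilon N\right).
\]
Also $(1-\tau)^{-r}\le\exp(\sigma^2\epsilon N/63)$. The product of these two bounds is at most $\exp(-\sigma^2\epsilon N/12)$. By Theorem~\ref{th:main}, $V(\X^r)>\epsilon$ has probability at most $\beta/2$.

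By Bernstein's inequality, $x^\circ$ violates more than $r$ samples with probability at most $\exp(-\sigma^2\epsilon N/8)\le\beta/2$. Otherwise $x^\circ\in K_I$ for some $I$ with $|I|\ge N-r$, and \eqref{eq:proj} provides $z$. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:mpc}}
The distance from $\xi^+$ to $\Xi$ is convex in $u$, so it can serve as $g$. Put $a:=\frac{m-1}2\ln\frac1\gamma+19m$. Theorem~\ref{th:main}, with $r=0$ and $\tau=1/3$, gives $\PP^N(V(\core(K))>\epsilon)\le\min\{1,e^{a-4\epsilon N/9}\}$. The integral of this bound over $\epsilon>0$ is $9(a+1)/(4N)$. \hfill$\blacksquare$

\section{Measurability}\label{app:meas}
The function $g$ is finite and convex in $x$, hence continuous in $x$ and jointly measurable. By Fatou's lemma, $V(x)$ and $V(x,w)$ are lower semicontinuous. In particular, $\mc X_0$ is compact.

Each $K_S$ is a measurable compact-valued function of the samples \cite[Chapter 14]{rw}. The dimensions $k$ and $j$ are Borel functions of $K_S$, and for fixed $(k,j)$ the coordinates in \eqref{eq:mu} can be chosen in a Borel way. The six support values \eqref{eq:six} are then jointly measurable, so $Y$ is a random variable.

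The proof of Theorem~\ref{th:main} places the event in \eqref{eq:main} inside the measurable event that $\E[Y\mid\delta_1,\dots,\delta_N]\ge\tau^{6n}(1-\tau)^r\underline\mu$. The upper bounds therefore hold for outer probability, and no measurable selection from the core is required. In Appendix~\ref{app:lower}, the sample spaces are finite.

\end{document}
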